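# EXACT MOMENT CONDITIONS FOR THE IDENTIFICATION OF MULTITYPE BRANCHING PROCESSES

Claude

*Autonomous unpublished manuscript*

Maaouia and Touati proved, under fourth moments, a joint central limit theorem for estimators of the reproduction means and covariance matrices of a supercritical multitype branching process. Assuming only finite means, we determine exactly when their conclusion holds. We also give necessary and sufficient conditions for the Studentized statistic of the means to be tight, and to be asymptotically chi-square. With a deterministic change of centering and norming, the joint theorem extends to all laws with finite variance and to some with infinite variance. Finally, we build a confidence region for the means which is valid in stable domains of attraction of unknown index.

Maaouia et Touati ont établi, sous des moments d'ordre quatre, un théorème de limite centrale joint pour des estimateurs des moyennes et des covariances de reproduction. En supposant seulement les moyennes finies, on détermine exactement quand leur conclusion est vraie. On caractérise aussi la tension de la statistique studentisée des moyennes et sa convergence vers une loi du khi-deux. Après recentrage et renormalisation, le théorème s'étend à toutes les lois de variance finie et à certaines lois de variance infinie. On construit enfin une région de confiance valable dans les domaines d'attraction stables d'indice inconnu.

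## 1. Introduction.

1.1. *Motivation.* The main theorem of Maaouia and Touati [14, Theorems 4.1 and 4.2] yields a simultaneous confidence region for the means and covariance matrices of a supercritical Bienaymé–Galton–Watson process with $d$ types [BGW($d$)]. It requires fourth moments, whereas the parameters involve only the first two. Our aim is to replace this hypothesis by conditions which are both necessary and sufficient.

The results are easiest to read when $d=1$. Let $\xi$ have the offspring law, with mean $a>1$ and variance $\sigma^2\in\,]0,\infty]$, and put

$$S_n=\sum_{k=0}^nX_k,\qquad \widehat a_n=\frac{S_n-1}{S_{n-1}},\qquad \check a_n=\frac{X_n}{X_{n-1}},\qquad \check\sigma_n^2=\frac1n\sum_{k=1}^nX_{k-1}(\check a_k-\check a_n)^2 .$$

The estimator $\check\sigma_n^2$ goes back to Dion [2] and Heyde [8]. According to [14], if $\mathbb E\xi^4<\infty$, then, conditional on nonextinction,

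$$\big\{\sqrt n(\sigma^{-2}\check\sigma_n^2-1),\,T_n\big\}\xrightarrow{\mathcal L}\mathcal N(0,2)\otimes\chi^2(1),\qquad T_n=S_{n-1}\check\sigma_n^{-2}(\widehat a_n-a)^2. \tag{1.1}$$

Set $V(x)=\mathbb E[(\xi-a)^2;|\xi-a|\le x]$. We shall prove that, as $x\to\infty$:

- $(T_n)$ is tight if and only if $V(x^2)/V(x)$ is bounded;
- $T_n\xrightarrow{\mathcal L}\chi^2(1)$ if and only if $V(x^2)/V(x)\to1$;
- $\sigma^2<\infty$ and (1.1) holds if and only if $V(x^2)/V(x)=1+o((\ln x)^{-1/2})$.

Further results for $d=1$ are due to Duby and Rouault [3] and to Hamza and Maâouia [7], who compare a one-parameter family of estimators. Fan and Shao [4] obtain moderate deviations for a different self-normalized statistic. To our knowledge, necessary conditions have not been given before, even for $d=1$.

The second equivalence is a counterpart of the theorem of Giné, Götze and Mason [5], by which Student's statistic of a centered i.i.d. sample is asymptotically standard normal exactly in the domain of attraction of the normal law. Here the answer is a strictly smaller class. Boundedness of $V(x^2)/V(x)$ appears as a hypothesis, for another problem, in [1].

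1.2. *Assumptions.*

1.2.1. *About the observations.* Let $\xi^j_{k,i}$, for $1\le j\le d$ and $k,i\ge1$, be independent vectors in $\mathbb N^d$, where $\xi_{k,i}^j$ has law $\nu_j$. Let $\mathcal F_k=\sigma(\xi^j_{l,i}:l\le k)$. The process is defined by

$$\mathbf X_0=\mathbf 1,\qquad N_k^j=\mathbf X_{k-1}(j),\qquad Y_k^j=\sum_{i=1}^{N_k^j}\xi^j_{k,i},\qquad \mathbf X_k=\sum_{j=1}^dY_k^j .$$

As in [14], we observe the $Y_k^j$ for $k\le n$. With $D_n^j=\sum_{k=1}^nN_k^j$ and $y^{\otimes2}=yy^\top$, the estimators of that paper are

$$\widehat a_n^j=\frac1{D_n^j}\sum_{k=1}^nY_k^j,\qquad \check a_n^j=\frac{Y_n^j}{N_n^j}\mathbf 1_{\{N_n^j>0\}},$$

$$\widehat K_n^j=\frac1n\sum_{k=1}^nD_k^j(\widehat a_k^j-\widehat a_n^j)^{\otimes2},\qquad \check K_n^j=\frac1n\sum_{k=1}^nN_k^j(\check a_k^j-\check a_n^j)^{\otimes2}.$$

We treat both choices together. The pair $(K_n^j,\kappa)$ stands either for $(\widehat K_n^j,\frac{\rho+1}{\rho-1})$ for all $j$, or for $(\check K_n^j,1)$ for all $j$, with $\rho$ defined below.

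1.2.2. *About the laws $\nu_j$.* The next two assumptions are in force throughout.

ASSUMPTION A-1. Each $\nu_j$ has a finite mean $a^j$ and is not carried by an affine hyperplane.

ASSUMPTION A-2. The matrix $\mathbf A=[a^1,\dots,a^d]$ has spectral radius $\rho>1$.

By A-1 the entries of $\mathbf A$ are positive. So $\mathbf Au=\rho u$ for a positive vector $u$, and $\mathbb EN_k^j=O(\rho^k)$. Put $\mathbf E_n=\{\mathbf X_n\ne0\}$ and $\mathbf E=\bigcap_n\mathbf E_n$; then $\mathbb P(\mathbf E)>0$. The norming theorem of Hoppe [9], together with the almost sure convergence of the type proportions [13, Theorem 2], gives the following property.

(P₁) There are constants $c_n>0$ with $c_{n+1}/c_n\to\rho$, and a finite r.v. $W$, such that $\mathbf X_n/c_n\to Wu$ and $\{W>0\}=\mathbf E$ a.s. If the $\nu_j$ have a moment of some order $p>1$, one may take $c_n=\rho^n$ [12].

Our conditions bear on the truncated covariance matrices. With $\bar\xi^j=\xi_{1,1}^j-a^j$, let

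$$V^j(x)=\mathbb E\big[(\bar\xi^j)^{\otimes2};\|\bar\xi^j\|\le x\big],\qquad \Delta(x)=\sum_{j=1}^d\ln\frac{\det V^j(x^2)}{\det V^j(x)} .$$

For large $x$, each $V^j(x)$ is positive definite and $\Delta(x)\ge0$. We consider, as $x\to\infty$,

$$(\Delta_0)\ \ \Delta(x)=O(1),\qquad(\Delta_1)\ \ \Delta(x)=o(1),\qquad(\Delta_2)\ \ \Delta(x)=o\big((\ln x)^{-1/2}\big).$$

Finite second moments imply $(\Delta_1)$.

1.3. *Outline of the main results.* Section 2 proves a joint central limit theorem (CLT) under $(\Delta_1)$. Section 3 shows that $(\Delta_0)$ and $(\Delta_1)$ characterize, respectively, the tightness and the chi-square limit of the Studentized statistic. Section 4 shows that $(\Delta_2)$ characterizes the conclusions of Theorems 4.1 and 4.2 of [14]. Section 5 deals with heavier tails. Two technical lemmas are proved in the Appendices.

1.4. *Notation.*

N1. Convergence in law, tightness and the symbols $O_P$, $o_P$ refer to $\mathbb P_{\mathbf E}=\mathbb P(\cdot\mid\mathbf E)$. Conditioning on $\mathbf E_n$ gives the same statements, because $\mathbb P(\mathbf E_n\setminus\mathbf E)\to0$. Tightness of $(y_n)$ means $\lim_{M\to\infty}\limsup_n\mathbb P_{\mathbf E}(\|y_n\|>M)=0$.

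N2. The norm $\|\cdot\|$ is Euclidean, for matrices as well as vectors, and $c,C$ are positive constants which may change from line to line. Symmetric matrices are ordered as quadratic forms. If $0<B\le B'$, then

$$B'\le(\det B'/\det B)\,B. \tag{1.2}$$

N3. We put $Z_k^j=(D_k^j)^{1/2}(\widehat a_k^j-a^j)$ and $\eta_k^j=(N_k^j)^{1/2}(\check a_k^j-a^j)$. The index $j$ is dropped when it is fixed. With $D_0=0$ and $Z_0=0$, we have

$$\sqrt{D_k}\,Z_k=\sqrt{D_{k-1}}\,Z_{k-1}+\sqrt{N_k}\,\eta_k \tag{1.3}$$

and, when $N_n>0$,

$$n\widehat K_n=\sum_{k=1}^n\Big(Z_k-\sqrt{D_k/D_n}\,Z_n\Big)^{\otimes2},\qquad n\check K_n=\sum_{k=1}^n\Big(\eta_k-\sqrt{N_k/N_n}\,\eta_n\Big)^{\otimes2}. \tag{1.4}$$

N4. We put $V_k^j=V^j(\rho^{k/2})$, $\bar V_n^j=\frac1n\sum_{k=1}^nV_k^j$ and $f(k)=\sum_j\ln\det V_k^j$. Let $\ell_n=\lceil\ln^2n\rceil$. A sequence of integers $n\to\infty$ is called *flat* if $f(n+\ell_n)-f(n-\ell_n)\to0$ along it.

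N5. The r.v.'s $G^j,\Gamma^j$, $1\le j\le d$, are independent. Each $G^j$ is $\mathcal N_d(0,I)$. Each $\Gamma^j$ is a centered Gaussian symmetric matrix with $\operatorname{Var}\operatorname{tr}(B\Gamma^j)=2\operatorname{tr}(B^2)$ for symmetric $B$.

## 2. Joint estimation of the reproduction means and covariance matrices.

2.1. *Main result.* Generation $k$ has about $\rho^k$ members, so it explores $\nu_j$ up to distance about $\rho^{k/2}$. This suggests centering $K_n^j$ at $\bar V_n^j$.

THEOREM 2.1. *Assume $(\Delta_0)$ and set*

$$\Xi_n=\Big\{\sqrt n\big((\bar V_n^j)^{-1/2}K_n^j(\bar V_n^j)^{-1/2}-I\big),\ (\bar V_n^j)^{-1/2}Z_n^j\Big\}_{1\le j\le d}.$$

(i) *The sequence $(\Xi_n)$ is tight.*

(ii) *Along every flat sequence, $\{(V_n^j)^{-1/2}Z_n^j\}_j\xrightarrow{\mathcal L}\{G^j\}_j$.*

(iii) *If $(\Delta_1)$ holds, in particular if second moments are finite, then $\Xi_n\xrightarrow{\mathcal L}\{\sqrt\kappa\,\Gamma^j,G^j\}_j$.*

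2.2. *Auxiliary results for the proof of Theorem* 2.1. Take $\alpha=\rho^{-1/2}$ if $K_n=\widehat K_n$, and $\alpha=0$ if $K_n=\check K_n$. Put $\beta=(1-\alpha^2)^{1/2}$ and $\gamma=\alpha/\beta$, so that $\kappa=1+2\gamma^2$. For given $n$, write $R_k=V_n^{-1/2}V_kV_n^{-1/2}$.

LEMMA 2.2. *Assume $(\Delta_0)$. For each large $n$ there are $\mathcal F_k$-measurable vectors $e_k^j$, $1\le k\le n$, depending on $n$. Given $\mathcal F_{k-1}$, the vectors $e_k^1,\dots,e_k^d$ are independent and centered, with nonrandom covariance matrices $\Sigma_k^j$. For each $j$ the following properties hold, with sums over $1\le k\le n$.*

(P₂) *We have $\max_k\|\Sigma_k\|=O(1)$ and $\sum\|\Sigma_k-R_k\|=O(\ln^2n)$.*

(P₃) *We have $\sum\mathbb E\|e_k\|^8=O(n)$. The conditional cumulants of $e_k$ of orders 3 and 4 are bounded by $C\sqrt{\delta_k}$ and $C\delta_k$, where the $\delta_k$ are nonrandom and $\sum\delta_k=O(\ln^2n)$.*

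(P₄) *Along a flat sequence, for fixed $r\ge0$ and $t\in\mathbb R^d$, $\mathbb E(\exp\{i\langle t,e_{n-r}\rangle\}\mid\mathcal F_{n-r-1})\to\exp\{-\|t\|^2/2\}$ uniformly on the sample space.*

(P₅) *If $z_0=0$ and $z_k=\alpha z_{k-1}+\beta e_k$, then*

$$nV_n^{-1/2}K_nV_n^{-1/2}=\sum z_k^{\otimes2}+o_P(\sqrt n),$$

$$V_n^{-1/2}Z_n=\sqrt{1-\rho^{-1}}\sum\rho^{-(n-k)/2}e_k+o_P(1).$$

This lemma is established in Appendix A. The martingale decomposition used next is adapted from [14, Appendix B].

PROOF OF THEOREM 2.1. Squaring the recursion for $z_k$ and summing gives

$$\sum_{k=1}^nz_k^{\otimes2}=\sum_{k=1}^n\Sigma_k+\sum_{k=1}^nH_k-\gamma^2z_n^{\otimes2}, \tag{2.1}$$

where the matrices $H_k=e_k^{\otimes2}-\Sigma_k+\gamma(z_{k-1}e_k^\top+e_kz_{k-1}^\top)$ are martingale differences. Orthogonality gives $\mathbb E\|z_k\|^2\le C$. Young's convolution inequality and (P₃) give $\sum\mathbb E\|z_k\|^8=O(n)$. Hence

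$$\sum\mathbb E\|H_k\|^4=O(n),\qquad\sum\mathbb E\|H_k\|^2=O(n). \tag{2.2}$$

By (P₂), (P₅) and (2.1),

$$\sqrt n\,V_n^{-1/2}(K_n-\bar V_n)V_n^{-1/2}=n^{-1/2}\sum H_k+o_P(1). \tag{2.3}$$

This is tight by (2.2), and $V_n^{-1/2}Z_n$ is tight by (P₅). From $(\Delta_0)$ and (1.2) we get $V_{2k}\le CV_k$ for large $k$, whence

$$cV_n\le\bar V_n\le V_n. \tag{2.4}$$

Property (i) follows.

Fix $r$ and let $n$ run through a flat sequence. Use (P₄), conditioning successively on $\mathcal F_{n-1},\dots,\mathcal F_{n-r}$. Under $\mathbb P(\cdot\mid\mathbf E_{n-r})$, hence under $\mathbb P_{\mathbf E}$, the vectors $e_k^j$ with $n-r<k\le n$ converge jointly to independent standard Gaussian vectors. The same computation shows that they are asymptotically independent of any $\mathcal F_{n-r}$-measurable sequence which converges in law. In the second formula of (P₅), the terms $k\le n-r$ contribute $O(\rho^{-r/2})$ in $L^2$. Letting $r\to\infty$ proves (ii).

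Now assume $(\Delta_1)$. The full sequence of integers is then flat, and $R_{\lceil\varepsilon n\rceil}\to I$ for every $\varepsilon\in\,]0,1[$ by (1.2). Therefore

$$V_n^{-1/2}\bar V_nV_n^{-1/2}\to I,\qquad\frac1n\sum\|\Sigma_k-I\|\to0 .$$

By (2.1) and (2.2), $\frac1n\sum z_{k-1}^{\otimes2}\to I$ in $\mathbb P$-probability. For symmetric $B$, (P₃) shows that the conditional variance of $\operatorname{tr}(BH_k)$ is

$$2\operatorname{tr}\big((B\Sigma_k)^2\big)+4\gamma^2z_{k-1}^\top B\Sigma_kBz_{k-1}+O\big(\delta_k+\sqrt{\delta_k}\,\|z_{k-1}\|\big).$$

Its average over $k\le n$ tends in probability to $2\kappa\operatorname{tr}(B^2)$. Different types are conditionally independent, and (2.2) implies Lyapunov's condition. The stable martingale CLT [6, Corollary 3.1] thus gives $\{n^{-1/2}\sum H_k^j\}_j\to\{\sqrt\kappa\,\Gamma^j\}_j$. Since the limiting variance is nonrandom, this also holds under $\mathbb P_{\mathbf E}$.

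By (2.2), removing the last $r$ terms of these sums does not change the limit. The proof of (ii) then shows that (2.3) and $V_n^{-1/2}Z_n$ converge, jointly for all $j$, to $\{\sqrt\kappa\,\Gamma^j,G^j\}_j$. Finally, the matrices $\bar V_n^{-1/2}V_n^{1/2}$ are bounded and all their limit points $O$ are orthogonal. As $(O\Gamma O^\top,OG)$ has the law of $(\Gamma,G)$, we obtain (iii). □

## 3. Asymptotic confidence region for the means.

3.1. *Main result.* The region for the means in [14] is a sublevel set of the statistic

$$T_n=\sum_{j=1}^dD_n^j\big\|(K_n^j)^{-1/2}(\widehat a_n^j-a^j)\big\|^2 .$$

We set $T_n=\infty$ if some $K_n^j$ is singular.

THEOREM 3.1. *Under Assumptions* A-1 *and* A-2 *alone:*

(iv) *$(T_n)$ is tight if and only if $(\Delta_0)$ holds.*

(v) *$T_n\xrightarrow{\mathcal L}\chi^2(d^2)$ if and only if $(\Delta_1)$ holds.*

3.2. *Auxiliary result for the proof of Theorem* 3.1. The main difficulty is to extract moment information from tightness. This is done in Appendix B.

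LEMMA 3.2. *If $(T_n)$ is tight, then $V^j(x^2)\le CV^j(x)$ for all $j$ and all large $x$.*

PROOF OF THEOREM 3.1. The sufficiency of both conditions follows from (i) and (iii). Lemma 3.2 completes (iv).

Suppose that $T_n\xrightarrow{\mathcal L}\chi^2(d^2)$, so that $(\Delta_0)$ holds, but that $(\Delta_1)$ fails. For large $m$ and $\rho^{m/2}\le x\le\rho^{(m+1)/2}$ we have $\Delta(x)\le f(3m)-f(m)$. Hence there are $\varepsilon>0$ and infinitely many $m$ with

$$f(3m)-f(m)\ge\varepsilon. \tag{3.1}$$

With $\ell=\ell_{4m}$, the monotonicity of $f$ and $(\Delta_0)$ give

$$\sum_{n=3m}^{4m}\big(f(n+\ell)-f(n-\ell)\big)\le2\ell\big(f(5m)-f(2m)\big)\le C\ell .$$

Choose $n=n(m)\in[3m,4m]$ minimizing the summand. This defines a flat sequence. By (2.4), after extraction,

$$(V_n^j)^{-1/2}\bar V_n^j(V_n^j)^{-1/2}\to R^j,\qquad cI\le R^j\le I.$$

By (i) and (ii), $T_n$ converges in law along this sequence to $\sum_j\langle G^j,(R^j)^{-1}G^j\rangle$. The mean of this r.v. is $\sum_j\operatorname{tr}((R^j)^{-1})$. It must equal $d^2$, which forces $R^j=I$ for all $j$. On the other hand,

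$$I-V_n^{-1/2}\bar V_nV_n^{-1/2}=\frac1n\sum_{k=1}^n(I-R_k)\ge\frac14(I-R_m)\ge0 .$$

Thus $R_m\to I$ for every type, so $f(n)-f(m)\to0$. This contradicts (3.1). □

## 4. Asymptotic confidence region for all the parameters.

4.1. *The exact condition for the joint CLT.* Put $\kappa_n=1$ for $\check K_n$, and $\kappa_n=1+2\sum_jD_n^j/\langle\mathbf X_n,\mathbf 1\rangle$ for $\widehat K_n$. By (P₁), $\kappa_n\to\kappa$ a.s. on $\mathbf E$. In the next theorem, (viii) and (ix) are the conclusions of Theorems 4.1 and 4.2 of [14], in our notation.

THEOREM 4.1. *Under Assumptions* A-1 *and* A-2*, the following are equivalent.*

(vi) *Condition $(\Delta_2)$ holds.*

(vii) *$\tau(x):=\sum_j\mathbb E[\|\bar\xi^j\|^2;\|\bar\xi^j\|>x]=o((\ln x)^{-1/2})$.*

(viii) *There are positive definite matrices $K^j$ such that*

$$\big\{\sqrt n(K_n^j-K^j),\,Z_n^j\big\}_j\xrightarrow{\mathcal L}\big\{\sqrt\kappa\,(K^j)^{1/2}\Gamma^j(K^j)^{1/2},\,(K^j)^{1/2}G^j\big\}_j .$$

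(ix) *The $\nu_j$ have finite covariance matrices $K^j$, and*

$$\bigg\{\sqrt{\frac n{2\kappa_nd^2}}\Big(\sum_j\operatorname{tr}\big((K^j)^{-1}K_n^j\big)-d^2\Big),\ T_n\bigg\}\xrightarrow{\mathcal L}\mathcal N(0,1)\otimes\chi^2(d^2).$$

*In particular, all four hold if $\mathbb E\big[\|\bar\xi^j\|^2(\ln^+\|\bar\xi^j\|)^{1/2}\big]<\infty$ for every $j$.*

PROOF. Under (vi), $\sum_{i\ge0}\Delta(x^{2^i})=o((\ln x)^{-1/2})$. By (1.2) the covariance matrices $K^j$ are finite and $K^j\le(1+o((\ln x)^{-1/2}))V^j(x)$. Since $\tau(x)=\sum_j\operatorname{tr}(K^j-V^j(x))$, (vii) follows. Conversely, under (vii),

$$\Delta(x)\le\sum_j\ln\big(\det K^j/\det V^j(x)\big)\le C\tau(x)$$

for large $x$, which gives (vi).

Under (vii), $\sqrt n\|K^j-\bar V_n^j\|\le n^{-1/2}\sum_{k\le n}\tau(\rho^{k/2})\to0$. So (iii) gives (viii).

Under (viii), $T_n\xrightarrow{\mathcal L}\chi^2(d^2)$, and $(\Delta_1)$ holds by Theorem 3.1. Comparing (i) with (viii) gives $\bar V_n^j\to K^j$, so $K^j$ is the covariance matrix of $\nu_j$. Then (ix) follows by continuous mapping.

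Under (ix), second moments are finite, and (iii) gives

$$\sqrt n\sum_j\operatorname{tr}\big((K^j)^{-1}(K_n^j-\bar V_n^j)\big)\xrightarrow{\mathcal L}\mathcal N(0,2\kappa d^2).$$

By (ix) the limit is the same with $K^j$ in place of $\bar V_n^j$. Hence the nonrandom difference $\sqrt n\sum_j\operatorname{tr}((K^j)^{-1}(K^j-\bar V_n^j))$ tends to 0. It is at least $c\sqrt n\,\tau(\rho^{n/2})$. As $\tau$ is nonincreasing, (vii) follows. □

4.2. *Construction of a confidence ellipsoid.* The trace in (ix) constrains only one scalar function of the $K^j$. The usual Wald construction, applied to (viii), constrains all their entries.

COROLLARY 4.2. *Under $(\Delta_2)$,*

$$T_n+\frac n{2\kappa_n}\sum_j\big\|(K_n^j)^{-1/2}K^j(K_n^j)^{-1/2}-I\big\|^2\xrightarrow{\mathcal L}\chi^2\big(d^2(d+3)/2\big).$$

Indeed, the limit is $\sum_j(\|G^j\|^2+\frac12\|\Gamma^j\|^2)$. The sublevel sets of this statistic are ellipsoids in $\{a^j,K^j\}_j$.

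REMARK 4.3. Let $d=1$ and $\mathbb P(\xi>x)\sim cx^{-2}(\ln x)^{-b}$ with $b\in\mathbb R$. All these laws are attracted to the normal law, and none has a moment of order greater than 2.

The conclusions of [14] hold exactly when $b>3/2$. The variance is finite exactly when $b>1$. The limit $T_n\to\chi^2(1)$ holds exactly when $b\ge1$.

For $b<1$ we have $V_n\sim c'n^{1-b}$ and $\bar V_n/V_n\to1/(2-b)$. Properties (i) and (ii) then give $T_n\xrightarrow{\mathcal L}(2-b)\chi^2(1)$, so the usual interval has too small a coverage.

## 5. About reproduction laws with heavier tails.

When $(\Delta_1)$ fails, Theorem 3.1 calls for a different region for the means. We combine two ideas from the i.i.d. setting: Studentization with a fixed number of groups, as in [11], and calibration of a self-normalized statistic on subsamples, as in [15].

ASSUMPTION A-3. Each $\nu_j$ has a moment of some order $p\in\,]1,2]$. There are invertible matrices $B_N^j$ such that $B_N^j\sum_{i=1}^N(\xi_{1,i}^j-a^j)$ converges in distribution to a law $\pi_j$ not carried by an affine hyperplane.

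For $d=1$ this covers all stable domains of attraction of index in $]1,2]$. Neither $B_N^j$ nor $\pi_j$ needs to be known.

Fix an integer $w>d$. For $k\ge w$, with sums over $k-w<l\le k$, define

$$\widetilde D_k^j=\sum_lN_l^j,\qquad\widetilde a_k^j=\frac1{\widetilde D_k^j}\sum_lY_l^j,\qquad M_k^j=\sum_lN_l^j(\check a_l^j-\widetilde a_k^j)^{\otimes2},$$

$$J_k(b)=\Big(\sum_j\widetilde D_k^j\big\|(M_k^j)^{-1/2}(\widetilde a_k^j-b^j)\big\|^2\Big)^{1/2},\qquad b=(b^1,\dots,b^d).$$

Put $J_k\equiv0$ if one of these $N_l^j$ vanishes or some $M_k^j$ is singular. Let $m_n\to\infty$ with $m_n=o(n)$, and let $0<\varepsilon<1$. Denote by $q_n$ the empirical quantile of order $1-\varepsilon$ of the numbers $J_k(\widehat a_n)$, $w\le k\le m_n$.

THEOREM 5.1. *Under Assumptions* A-1 *to* A-3*, $(q_n)$ is tight and $\mathbb P_{\mathbf E}(J_n(a)\le q_n)\to1-\varepsilon$.*

PROOF. The law $\pi_j$ is a full operator-stable law, hence infinitely divisible and absolutely continuous [10]. Its convolution powers $\pi_j^{*t}$, $t\ge1$, are therefore absolutely continuous. Taking powers of characteristic functions shows that $B_N^j\sum_{i\le N'}(\xi_{1,i}^j-a^j)$ converges in distribution to $\pi_j^{*t}$ when $N'/N\to t$.

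Start the process from nonrandom states $x$ with $\|x\|\to\infty$ and $x/\|x\|\to u/\|u\|$. For $l\le w$, the weak law of large numbers gives $N_l^j/x(j)\to\rho^{l-1}$ in probability. By successive conditioning, the vectors $B^j_{x(j)}(Y_l^j-N_l^ja^j)$ converge jointly to independent vectors with laws $\pi_j^{*\rho^{l-1}}$.

For each $j$, the value of $J_w(a)$ is unchanged if the weights $N_l^j$ are multiplied by a common positive scalar, or the vectors $\check a_l^j-a^j$ by a common invertible matrix. We may thus compute it with the weights $N_l^j/x(j)$ and the vectors $x(j)B^j_{x(j)}(\check a_l^j-a^j)$, whose joint limit has a density.

At the limiting weights, $J_w(a)^2$ is a rational function of these vectors. Its denominator is not identically zero because $w>d$, and a common translation of the vectors shows that it is not constant. Its singular set and its level sets are therefore Lebesgue null. So $J_w(a)$ has a limit law with a continuous distribution function $\Phi$, which does not depend on the sequence of starting states.

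The Markov property and (P₁) now give

$$\mathbb P(J_k(a)\le t\mid\mathcal F_{k-w})\to\Phi(t)\quad\text{a.s. on }\mathbf E .$$

Integrating over $\mathbf E_{k-w}$ yields $\mathbb P_{\mathbf E}(J_k(a)\le t)\to\Phi(t)$. Next apply the strong law for bounded martingale differences in each residue class modulo $w$. It shows that the empirical distribution function of $J_k(a)$, $w\le k\le m_n$, tends to $\Phi$ a.s. on $\mathbf E$.

It remains to replace $a$ by $\widehat a_n$. We have $M_k=\sum_lY_l^{\otimes2}/N_l-(\sum_lY_l)^{\otimes2}/\widetilde D_k$. So $(\widetilde D_k\prod_lN_l)M_k$ has integer entries, which are a.s. $O(\rho^{Ck})$. By Cramer's rule, $\|M_k^{-1}\|=O(\rho^{Ck})$ whenever the inverse exists. The von Bahr–Esseen inequality [16] states that $\mathbb E|\sum y_i|^p\le2\sum\mathbb E|y_i|^p$ for independent centered r.v.'s and $1\le p\le2$. It gives

$$\mathbb E\|Y_k^j-N_k^ja^j\|^p\le C\rho^k, \tag{5.1}$$

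whence $\widehat a_n-a=O_P(\rho^{-n(1-1/p)})$. By the triangle inequality,

$$\max_{w\le k\le m_n}|J_k(\widehat a_n)-J_k(a)|=O_P\big(\rho^{Cm_n-n(1-1/p)}\big)=o_P(1).$$

Consequently, if $\Phi(t_1)<1-\varepsilon<\Phi(t_2)$, then $\mathbb P_{\mathbf E}(t_1\le q_n\le t_2)\to1$. Both assertions follow from the continuity of $\Phi$. □

**Conclusion.** The single function $\Delta$ decides the validity of each part of the procedure of [14]. Our necessity statements concern the two estimators of that paper. We have not treated the case where $d\ge2$ and only the $\mathbf X_k$ are observed.

## APPENDIX A: PROOF OF LEMMA 2.2

Fix $j$. Put $\lambda=\ln n$, $\ell=\ell_n$, $t_k=(\lambda\rho^k)^{1/2}$, $U=V_n^{-1/2}\bar\xi$ and $U_{k,i}=V_n^{-1/2}(\xi_{k,i}-a)$.

STEP 1—Truncation estimates. Since $V_{2k}\le CV_k$ for large $k$, we have $cI\le V_n\le n^CI$. Slicing at the levels $\rho^{k/2}$ gives

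$$\mathbb E[\|\bar\xi\|;\|\bar\xi\|>\rho^n]\le\sum_{k>2n}\rho^{-(k-1)/2}\operatorname{tr}V_k=O(n^C\rho^{-n}).$$

The same slicing shows that $\mathbb E\|\bar\xi\|^p<\infty$ for all $p<2$. Splitting according to whether $\|\bar\xi\|\le\rho^n$, we get

$$\mathbb E\big[\|U\|\min(\|U\|,t_n)\big]\le\operatorname{tr}R_{2n}+O(t_nn^C\rho^{-n})\le C .$$

Summing geometric series under the expectation, we deduce

$$\begin{gathered}\sum_{k\le n}\rho^k\,\mathbb P(\|U\|>t_k)\le\frac C\lambda,\qquad\sum_{k\le n}\rho^{k/2}\,\mathbb E[\|U\|;\|U\|>t_k]\le\frac C{\sqrt\lambda},\\ \sum_{k\le n}\rho^{-k}\,\mathbb E[\|U\|^4;\|U\|\le t_k]\le C\lambda .\end{gathered}\tag{A.1}$$

STEP 2—Proof of (P₂), (P₃) and (P₄). Let $\mu_k=\mathbb E[U;\|U\|\le t_k]=-\mathbb E[U;\|U\|>t_k]$ and define

$$U'_{k,i}=U_{k,i}\mathbf 1_{\{\|U_{k,i}\|\le t_k\}}-\mu_k,\qquad N_k'=\max(N_k,\lceil\rho^k/\lambda\rceil),\qquad e_k=\frac1{\sqrt{N_k'}}\sum_{i=1}^{N_k'}U'_{k,i}.$$

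As $N_k'$ is $\mathcal F_{k-1}$-measurable, the conditional centering and independence hold, and $\Sigma_k=\operatorname{Cov}(U'_{k,1})$. For large $n$ and all $k\le n$,

$$\{\|\bar\xi\|^2\le\rho^k\}\subset\{\|U\|\le t_k\}\subset\{\|\bar\xi\|^2\le\rho^{k+\ell}\},$$

so that

$$R_k\le\Sigma_k+\mu_k^{\otimes2}\le R_{k+\ell}. \tag{A.2}$$

Now $\sum_{k\le n}\operatorname{tr}(R_{k+\ell}-R_k)\le\ell\operatorname{tr}R_{2n}\le C\ell$, and $\sum_{k\le n}\|\mu_k\|\to0$ by (A.1). This proves (P₂).

Set $\delta_k=\lambda\rho^{-k}\mathbb E\|U'_{k,1}\|^4$. By (A.1), $\sum\delta_k\le C\lambda^2$. The conditional cumulants of $e_k$ of orders 3 and 4 are those of $U'_{k,1}$, divided by $\sqrt{N_k'}$ and $N_k'$. Since $\mathbb E\|U'_{k,1}\|^3\le C(\mathbb E\|U'_{k,1}\|^4)^{1/2}$ by Cauchy–Schwarz, they satisfy the stated bounds. Rosenthal's inequality [6, Theorem 2.12] and $\|U'_{k,1}\|\le2t_k$ give

$$\mathbb E\|e_k\|^8\le C\big(1+(\lambda\rho^{-k})^3t_k^4\,\mathbb E\|U'_{k,1}\|^4\big)=C(1+\lambda^4\delta_k).$$

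This proves (P₃).

Along a flat sequence, $R_{n-\ell}$ and $R_{n+\ell}$ tend to $I$ by (1.2). For $k=n-r$, (A.2) then gives $\Sigma_k\to I$. Fix $\varepsilon>0$. For large $n$, the inequality $\|U'_{k,1}\|^2>\varepsilon\rho^k/\lambda$ forces

$$\|U'_{k,1}\|\le2\|U_{k,1}\|\quad\text{and}\quad\rho^{n-\ell}<\|\xi_{k,1}-a\|^2\le\rho^{n+\ell}.$$

The conditional Lindeberg sum of $e_k$ is thus at most $4\operatorname{tr}(R_{n+\ell}-R_{n-\ell})$, whatever the value of $N_k'$. This bound tends to 0, which proves (P₄).

STEP 3—Removal of the truncation. Put $y_k=V_n^{-1/2}\eta_k$. By Step 1 we may take $c_n=\rho^n$ in (P₁). Hence, a.s. on $\mathbf E$, only finitely many $N_k$ vanish and $\inf\{\rho^{-k}N_k:N_k\ge1\}>0$.

Consider the event on which $N_k'=N_k$ whenever $N_k\ge1$, and $\|U_{k,i}\|\le t_k$ for all $k\le n$ and $i\le N_k$. By the preceding remark, (A.1) and $\mathbb EN_k\le C\rho^k$, its $\mathbb P_{\mathbf E}$-probability tends to 1. On this event,

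$$y_k-e_k=\sqrt{N_k}\,\mu_k-e_k\mathbf 1_{\{N_k=0\}}.$$

We have $\mathbb E\sum\sqrt{N_k}\|\mu_k\|\to0$ by (A.1), and $\mathbb E\|e_k\|^2\le C$. Therefore

$$\sum_{k\le n}\|y_k-e_k\|=O_P(1),\qquad\sum_{n/2<k\le n}\|y_k-e_k\|=o_P(1). \tag{A.3}$$

STEP 4—Proof of (P₅). Inequality (5.1) holds here for every $p\in\,]1,2[$. By the Borel–Cantelli lemma, a.s.,

$$Y_k^j-N_k^ja^j=O(\rho^{(1/2+\varepsilon)k})\quad\text{for all }j\text{ and all }\varepsilon>0. \tag{A.4}$$

In particular, $\eta_k$ and $Z_k$ are $O(\rho^{\varepsilon k})$ a.s. on $\mathbf E$. Moreover,

$$\rho^{-k}\mathbf X_k=(\rho^{-1}\mathbf A)^k\mathbf X_0+\sum_{l=1}^k(\rho^{-1}\mathbf A)^{k-l}\rho^{-l}(\mathbf X_l-\mathbf A\mathbf X_{l-1}).$$

The powers of $\rho^{-1}\mathbf A$ converge geometrically fast by the Perron–Frobenius theorem. By (A.4), so does $\rho^{-k}\mathbf X_k$.

Take first $\alpha=\rho^{-1/2}$. On $\mathbf E$, the coefficients $\alpha_k=(D_{k-1}/D_k)^{1/2}$ and $\beta_k=(N_k/D_k)^{1/2}$ converge geometrically fast to $\alpha$ and $\beta$. So the vectors

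$$v_k=(\alpha_k-\alpha)Z_{k-1}+(\beta_k-\beta)\eta_k,$$

which do not depend on $n$, satisfy $\sum_{k\ge1}\|v_k\|<\infty$ a.s. on $\mathbf E$. With $x_k=V_n^{-1/2}Z_k$, relation (1.3) gives

$$x_k-z_k=\alpha(x_{k-1}-z_{k-1})+\beta(y_k-e_k)+V_n^{-1/2}v_k .$$

By (A.3), $\sum_{k\le n}\|x_k-z_k\|=O_P(1)$ and $x_n-z_n=o_P(1)$. The latter is the second formula of (P₅).

Since $x_n=O_P(1)$ and $\sum_{k\le n}(D_k/D_n)^{1/2}=O_P(1)$, formula (1.4) takes the form

$$nV_n^{-1/2}\widehat K_nV_n^{-1/2}=\sum_{k\le n}(z_k+h_k)^{\otimes2},\qquad\sum_{k\le n}\|h_k\|=O_P(1).$$

By (A.3) and (1.4), the same representation holds for $\check K_n$ with $z_k=e_k$. In both cases (P₃) gives $\max_k\|z_k\|\le C\max_k\|e_k\|=O_P(n^{1/8})$. Deleting the $h_k$ therefore costs $O_P(n^{1/8})$, which proves the first formula. □

## APPENDIX B: PROOF OF LEMMA 3.2

Fix $j$ and put $Q_n=\sum_{k=1}^n\eta_k^{\otimes2}$. Only first moments are available. We show that one generation contributes a fraction $O_P(1/n)$ of $Q_n$, and deduce that a suitable scale of $\eta_n$ grows at most polynomially, uniformly in the direction.

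STEP 1—A consequence of tightness. On $\mathbf E$ we have $D_{k-1}/D_k\to1/\rho$ and $N_k/D_k\to1-1/\rho$ a.s. So, with $\vartheta=\rho^{-1/4}$, there is a finite r.v. $\Lambda$ such that $(D_l/D_k)^{1/2}\le\Lambda\vartheta^{k-l}$ for $l\le k$. Since $Z_k=\sum_{l\le k}(N_l/D_k)^{1/2}\eta_l$, Young's inequality in each direction gives

$$\sum_{k\le n}Z_k^{\otimes2}\le\Lambda^2(1-\vartheta)^{-2}Q_n .$$

From (1.4) and $(y-z)^{\otimes2}\le2y^{\otimes2}+2z^{\otimes2}$ we obtain $nK_n\le O_P(1)Q_n$ for both estimators, where the factor $O_P(1)$ is scalar.

By Cauchy–Schwarz, $Z_n^{\otimes2}\le T_nK_n$ when $T_n<\infty$. Hence $Z_n^{\otimes2}\le O_P(1/n)Q_n$, and (1.3) gives $\eta_n^{\otimes2}\le O_P(1/n)Q_n$. For fixed $r\ge1$ it follows that $Q_{n+r}-Q_n\le O_P(1/n)Q_{n+r}$, so $Q_{n+r}\le2Q_n$ with probability tending to 1. Thus, for each $r$, there is a constant $M$ such that, for large $n$,

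$$\mathbb P_{\mathbf E}\big(\eta_{n+r}^{\otimes2}\le Mn^{-1}Q_n\big)\ge\tfrac{49}{50}. \tag{B.1}$$

STEP 2—Definition of the scale. Let $\varepsilon=\mathbb P(\mathbf E)/1000$. The ratios $N_n/c_n$ and $D_n/c_n$ have finite positive limits on $\mathbf E$. Multiply $(c_n)$ by a constant, and then choose $r\ge1$ and $C_0$, so that for large $n$

$$\mathbb P_{\mathbf E}(D_n>\varepsilon c_n)\le\varepsilon,\qquad\mathbb P_{\mathbf E}(c_n\le N_{n+r}\le C_0c_n)\ge\tfrac34. \tag{B.2}$$

For a unit vector $\theta$, let $\xi_\theta=\langle\theta,\bar\xi\rangle$ have characteristic function $\varphi$, and put $g(s)=\max_{0\le t\le s}|1-\varphi(t)|$. *All constants, and all thresholds on $m$ and $n$, are independent of $\theta$ in what follows.*

We use the elementary inequalities

$$1-\frac{\sin y}y\ge\frac17\min(y^2,1),\qquad|\sin y-y\mathbf 1_{\{|y|\le1\}}|\le\min(y^2,1).$$

Averaging $1-\operatorname{Re}\varphi$ over $[0,s]$, and then considering $\operatorname{Im}\varphi(s)$, we get

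$$\mathbb E\min(s^2\xi_\theta^2,1)\le7g(s),\qquad\big|\mathbb E[s\xi_\theta;|s\xi_\theta|\le1]\big|\le8g(s). \tag{B.3}$$

In particular, $s^2\theta^\top V(1/s)\theta\le7g(s)$. Choose $x_0$ with $V(x_0)\ge cI$. For large $n$, the equation $g(s)=1/c_n$ has a smallest root $s_n\in\,]0,1/x_0]$. Define

$$b_n=\frac1{c_ns_n^2}.$$

Using also $g(s)\le s\,\mathbb E\|\bar\xi\|$, we have

$$c\le\theta^\top V(1/s_n)\theta\le7b_n,\qquad b_n\le c_n(\mathbb E\|\bar\xi\|)^2. \tag{B.4}$$

STEP 3—An upper bound for $Q_n$. Let $0\le m<n$, with $n$ large. The indicators $\chi_k=\mathbf 1_{\{D_k\le\varepsilon c_n\}}$ are $\mathcal F_{k-1}$-measurable, and $\sum_k\chi_kN_k\le\varepsilon c_n$. Let $\eta_k'$ be obtained from $\langle\theta,\eta_k\rangle$ by replacing with 0 each summand $\langle\theta,\xi_{k,i}-a\rangle$ of modulus greater than $1/s_n$.

By (B.3), the expected number of replacements in the generations with $\chi_k=1$ is at most $7\varepsilon$. Again by (B.3),

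$$\mathbb E\big[\chi_k(\eta_k')^2\big]\le\frac7{c_ns_n^2}+\varepsilon c_n\Big(\frac8{c_ns_n}\Big)^2\le8b_n .$$

Markov's inequality and (B.2) give

$$\mathbb P_{\mathbf E}\big(\theta^\top(Q_n-Q_m)\theta>\varepsilon^{-1}(n-m)b_n\big)\le\varepsilon+\frac{15\varepsilon}{\mathbb P(\mathbf E)}<\frac18 .$$

Apply this to the pairs $(0,m)$ and $(m,n)$, with $m$ large. Together with (B.2), it shows that the event

$$F=\big\{\theta^\top Q_n\theta\le\varepsilon^{-1}(mb_m+(n-m)b_n)\big\}\cap\{c_n\le N_{n+r}\le C_0c_n\}$$

satisfies $\mathbb P(F)\ge\mathbb P(\mathbf E)/2$. Note that $F\in\mathcal F_{n+r-1}$ and $F\subset\mathbf E_{n+r-1}$.

STEP 4—A lower bound for one generation. Let $\zeta$ be a sum of $N\ge c_n$ independent copies of $\xi_\theta$. By continuity there is $s\in\,]0,s_n]$ with $|1-\varphi(s)|=1/(2N)$. The binomial expansion gives

$$|\varphi(s)^N-1|\ge\tfrac12-\big(e^{1/2}-\tfrac32\big)>\tfrac13 .$$

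On the other hand, $|\varphi(s)^N-1|\le\frac16+2\mathbb P(|s\zeta|>\frac16)$. Hence $\mathbb P(|\zeta|>1/(6s_n))\ge\frac1{12}$.

Conditioning on $\mathcal F_{n+r-1}$, we see that

$$F'=F\cap\big\{\langle\theta,\eta_{n+r}\rangle^2\ge b_n/(36C_0)\big\}$$

has probability at least $\mathbb P(\mathbf E)/24$. Since $F'\subset\mathbf E_{n+r-1}$, we get $\mathbb P_{\mathbf E}(F')\ge\frac1{25}$ for large $n$. So $F'$ meets the event in (B.1). With $L=\max(1,36C_0M/\varepsilon)$, this yields the nonrandom inequality

$$b_n\le L\Big(\frac mn\,b_m+\frac{n-m}n\,b_n\Big),\qquad n>m\ge n_1,$$

for some $n_1\ge4L$. In particular, $b_n\le2Lb_m$ whenever $n_1\le m\le n\le(1+\frac1{2L})m$. Iterating,

$$b_n\le C(n/m)^Cb_m,\qquad n\ge m\ge n_1. \tag{B.5}$$

STEP 5—Return to the truncated covariances. By (B.4) and (B.5), $c\le b_n\le Cn^C$. Since $c_n=\rho^{n+o(n)}$,

$$1/s_n=(c_nb_n)^{1/2}=\rho^{n/2+o(n)}\quad\text{uniformly in }\theta .$$

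The bound $\mathbb P(|\xi_\theta|>1/s_n)\le7/c_n$, applied to the coordinate directions, then implies $\mathbb E\|\bar\xi\|^{7/4}<\infty$.

Use $\mathbb E\xi_\theta=0$ and $|e^{iy}-1-iy|\le\min(y^2/2,2|y|)$, splitting at $\|\bar\xi\|=\rho^n$. This gives

$$1=c_ng(s_n)\le\frac{\theta^\top V(\rho^n)\theta}{2b_n}+Cc_ns_n\rho^{-3n/4}.$$

The last term is $\rho^{-n/4+o(n)}$, so $b_n\le\theta^\top V(\rho^n)\theta$ for large $n$. Also $\rho^{3n}\le1/s_{7n}$ for large $n$. By (B.4) and (B.5),

$$\theta^\top V(\rho^{3n})\theta\le7b_{7n}\le Cb_n\le C\,\theta^\top V(\rho^n)\theta .$$

As $\theta$ is arbitrary, $V(\rho^{3n})\le CV(\rho^n)$. For large $x$, choose $n$ with $\rho^n\le x<\rho^{n+1}$. Then $x^2\le\rho^{3n}$, and so $V(x^2)\le CV(x)$. □

## REFERENCES

[1] Csörgő, M., Szyszkowicz, B. and Wang, Q. (2003). Darling–Erdős theorem for self-normalized sums. *Ann. Probab.* **31** 676–692.

[2] Dion, J.-P. (1975). Estimation of the variance of a branching process. *Ann. Statist.* **3** 1183–1187.

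[3] Duby, C. and Rouault, A. (1982). Estimation non paramétrique de l'espérance et de la variance de la loi de reproduction d'un processus de ramification. *Ann. Inst. H. Poincaré Sect. B* **18** 149–163.

[4] Fan, X. and Shao, Q.-M. (2021). Self-normalized Cramér moderate deviations for a supercritical Galton–Watson process. arXiv:2107.07965.

[5] Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* **25** 1514–1531.

[6] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

[7] Hamza, K. and Maâouia, F. (2009). Sur l'identification d'un processus de branchement surcritique. *C. R. Math. Acad. Sci. Paris* **347** 321–325.

[8] Heyde, C. C. (1974). On estimating the variance of the offspring distribution in a simple branching process. *Adv. in Appl. Probab.* **6** 421–433.

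[9] Hoppe, F. M. (1976). Supercritical multitype branching processes. *Ann. Probab.* **4** 393–401.

[10] Hudson, W. N. (1980). Operator-stable distributions and stable marginals. *J. Multivariate Anal.* **10** 26–37.

[11] Ibragimov, R. and Müller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* **28** 453–468.

[12] Kesten, H. and Stigum, B. P. (1966). A limit theorem for multidimensional Galton–Watson processes. *Ann. Math. Statist.* **37** 1211–1223.

[13] Kurtz, T., Lyons, R., Pemantle, R. and Peres, Y. (1997). A conceptual proof of the Kesten–Stigum theorem for multi-type branching processes. In *Classical and Modern Branching Processes* 181–185. Springer, New York.

[14] Maaouia, F. and Touati, A. (2005). Identification of multitype branching processes. *Ann. Statist.* **33** 2655–2694. arXiv:math/0603071.

[15] Romano, J. P. and Wolf, M. (1999). Subsampling inference for the mean in the heavy-tailed case. *Metrika* **50** 55–69.

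[16] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.
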